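# Testing for a constant coefficient of variation in gamma regression without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dette and Wieczorek (2008) test the hypothesis $m=c\sigma$ for a smooth regression function $m$ and a smooth variance function $\sigma^2$. We determine what can be achieved without any smoothness when the response is conditionally gamma distributed, $m^2/\sigma^2$ lies in an interval $[k_-,k_+]$, and $\sigma^2/m$ lies between two known positive bounds. For a uniform design the answer depends on the length of the first interval. If $k_+-k_-<1$, the minimax separation rate for the squared $L^2$-distance between $m^2$ and the multiples of $\sigma^2$ is exactly $n^{-1/2}(\log n)^{3k_+-3k_-/2}$. If $k_+-k_-\ge1$, no test has uniform power even at a fixed distance. The same rate then remains optimal for a distance which measures $m^2/\sigma^2$ modulo one. The rate is attained by a closed-form statistic which ignores the predictors and is asymptotically standard normal under the null hypothesis.

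## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be observations from the model
$$Y_j=m(X_j)+\sigma(X_j)\varepsilon_j, \tag{1.1}$$
where the errors have conditional mean $0$ and conditional variance $1$. The coefficient of variation is constant if
$$H_0:\ m=c\,\sigma\quad\text{for some }c>0. \tag{1.2}$$
Dette and Wieczorek (2008) test (1.2) with a kernel estimate of a weighted version of the distance
$$M^2=\min_{c>0}E\big[\{m^2(X)-c^2\sigma^2(X)\}^2\big]. \tag{1.3}$$
They require four derivatives of $m$ and two of $\sigma^2$ and of the design density. Later tests use empirical processes, but they also rest on smoothing [see Dette, Pardo-Fernández and Van Keilegom (2009) or Dette, Marchlewski and Wagener (2012)].

This paper asks whether the smoothness assumptions can be removed altogether, and at what price. For normal errors no polynomial rate survives (Remark 3.5). We therefore consider gamma responses. They are the standard model for a constant coefficient of variation [see McCullagh and Nelder (1989)], and they cover two examples of Dette and Wieczorek: exponential responses and squared ARCH processes with normal innovations. For arbitrary measurable shape and scale functions with values in fixed compact intervals, we construct a test and prove a lower bound which matches it, including the power of $\log n$. Uniform testing in the distance (1.3) turns out to be possible if and only if the interval allowed for $m^2/\sigma^2$ has length less than one.

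The closest result known to us is due to Kotekal and Kundu (2025). They test homoscedasticity against an arbitrary variance profile, with normal errors and an equidistant design, and find the rate $n^{-4\gamma}+n^{-1/2}$ for the squared distance. Here $\gamma$ is the Hölder exponent of the mean, so one of the two functions still has to be smooth.

Without smoothness our problem is one about mixtures. Ishwaran (1999) showed that a common shape in a semiparametric gamma mixture cannot be estimated at the rate $n^{-1/2}$. Honoré (1990) used the smallest observations to estimate a common Weibull shape, and Ishwaran (1996) found optimal rates for that problem under moment conditions. In these papers constancy of the shape is assumed, whereas here it is the hypothesis. The special role of gamma shapes which differ by one was observed by Ho and Nguyen (2016) for finite mixtures. A criterion for identifiability in terms of integer differences of shapes is given for logistic mixtures in arXiv:2612.10568. We are not aware of a published minimax rate for (1.2).

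The statistic is introduced in Section 2, and Section 3 contains the upper and lower bounds. Section 4 treats time series and scale functions which approach zero. All theorems are proved in the Appendix.

## 2 A test based on the fourth roots of the responses

Suppose that, given $X=x$, the response has the gamma density $y^{k-1}e^{-y/s}/\{s^k\Gamma(k)\}$ with shape and scale
$$k=k(x)=\frac{m^2(x)}{\sigma^2(x)},\qquad s=s(x)=\frac{\sigma^2(x)}{m(x)}. \tag{2.1}$$
Then (1.2) says that $k\equiv c^2$, and $s$ is a nuisance function.

Let $g>0$ be a small bandwidth and put $V_j=(Y_j/g)^{1/4}$. The conditional density of $V_j$ is proportional to $v^{4k-1}e^{-gv^4/s}$. With $i=\sqrt{-1}$, the substitution $v\mapsto iv$ leaves the factor containing the scale unchanged and multiplies $v^{4k-1}dv$ by $e^{2\pi ik}$. A rotation of this kind also underlies the example of an indeterminate moment problem given by Stieltjes (1894). For a fixed integer $q$ we define
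$$A_j=\frac{e^{-V_j}}{(1+V_j)^q},\qquad B_j=\frac{e^{iV_j}}{(1-iV_j)^q}. \tag{2.2}$$
We shall show that $E[B_j|X_j]$ equals $e^{2\pi ik(X_j)}E[A_j|X_j]$ up to an error which is exponentially small in $g^{-1/3}$. Hence the variables
$$\psi_j(c)=A_j-\operatorname{Re}\big(e^{-2\pi ic^2}B_j\big)$$
satisfy
$$E[\psi_j(c)|X_j]\approx2\sin^2\big(\pi\{k(X_j)-c^2\}\big)\,E[A_j|X_j]. \tag{2.3}$$
The right-hand side vanishes if $k(X_j)=c^2$ and is never negative, whatever the scale. Deviations at different design points therefore cannot cancel, and no smoothing in $x$ is needed. We put
$$S_n(c)=\sum_{j=1}^n\psi_j(c),\qquad T_n(c)=\frac{S_n(c)}{\{\sum_{j=1}^n\psi_j^2(c)\}^{1/2}}, \tag{2.4}$$
with $0/0=0$. If $c$ is unknown, we choose $\hat c\in(0,1]$ such that $\sum_jB_j=e^{2\pi i\hat c^2}|\sum_jB_j|$. Then
$$S_n(\hat c)=\min_cS_n(c)=\sum_{j=1}^nA_j-\Big|\sum_{j=1}^nB_j\Big|. \tag{2.5}$$
The hypothesis is rejected if $T_n(\hat c)$ exceeds the standard normal quantile $u_{1-\alpha}$. By (2.3), the distances to which these statistics respond are
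$$D_c=E\big[\sin^2(\pi\{k(X)-c^2\})\big],\qquad D=\min_cD_c=\tfrac12\big(1-|E e^{2\pi ik(X)}|\big). \tag{2.6}$$

## 3 Main results

We fix constants $0<k_-<k_+<\infty$ and $0<a<b<\infty$ and make the following assumptions.

* **(A1)** The pairs $(X_j,Y_j)$ are independent and identically distributed. The predictor takes values in an arbitrary measurable space, and the response is conditionally gamma distributed with parameters (2.1).
* **(A2)** The functions $k$ and $s$ are measurable, with $k_-\le k\le k_+$ and $a\le s\le b$.
* **(A3)** The integer $q$ exceeds $2k_+$, and $g=a(3\log n)^{-3}$.

Let $\mathcal P$ be the class of distributions satisfying (A1) and (A2) with a given design distribution. Let $\mathcal P_0$ and $\mathcal P_0(c)$ be the subclasses in which $k$ is constant and $k\equiv c^2$, respectively. Our first result shows that the test has asymptotic level $\alpha$.

**Theorem 3.1.** *Assume (A1)–(A3). If $m=c\sigma$, then*
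$$T_n(\hat c)=T_n(c)+o_p(1)\ \xrightarrow{\ \mathcal D\ }\ \mathcal N(0,1),$$
*uniformly over $\mathcal P_0$ and over all design distributions.*

The power is described by the sequences
$$r_n=\frac{(\log n)^{3k_+-3k_-/2}}{\sqrt n},\qquad r_n(c)=\frac{(\log n)^{3k_+-3c^2/2}}{\sqrt n}.$$

**Theorem 3.2.** *Assume (A1)–(A3) and let $\alpha,\beta\in(0,1)$.*

*(a) There is a constant $K$, independent of the design, such that for all large $n$*
$$\inf\{P(T_n(\hat c)>u_{1-\alpha}):\ P\in\mathcal P,\ D\ge Kr_n\}\ge1-\beta .$$

*(b) If $c$ is given and $k_-<c^2<\min(k_+,k_-+1)$, the same holds with $T_n(c)$, $D_c$ and $r_n(c)$ in place of $T_n(\hat c)$, $D$ and $r_n$.*

The next theorem shows that neither the power of $n$ nor that of $\log n$ can be improved. A test is any measurable function $\varphi$ of the sample with values in $[0,1]$. It may of course use the predictors.

**Theorem 3.3.** *Assume (A1) and (A2), let $X$ be uniformly distributed on $[0,1]$, and let $\beta>0$.*

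*(a) There is a constant $\kappa>0$ such that for all large $n$ and every test $\varphi$*
$$\inf\{E_P\varphi:\ P\in\mathcal P,\ D\ge\kappa r_n\}\le\sup_{P\in\mathcal P_0}E_P\varphi+\beta .$$

*(b) If $c$ is given and $k_-<c^2<k_+$, the same holds with $\mathcal P_0(c)$, $D_c$ and $r_n(c)$ in place of $\mathcal P_0$, $D$ and $r_n$.*

In the least favourable alternatives a small fraction of the design has a shape close to $k_+$. It is concealed by fluctuations of the scale, together with changes of the remaining shapes by $\pm n^{-1/4}$ which depend on the scale.

We now return to the distance (1.3).

**Theorem 3.4.** *Assume (A1) and (A2).*

*(a) If $k_+-k_-<1$, then $C^{-1}M^2\le D\le CM^2$ on $\mathcal P$ for some constant $C$. Hence Theorems 3.2(a) and 3.3(a) hold with $M^2$ in place of $D$.*

*(b) If $k_+-k_-\ge1$ and $X$ is uniformly distributed on $[0,1]$, there is a constant $\kappa>0$ such that for every $n$ and every test $\varphi$*
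$$\inf\{E_P\varphi:\ P\in\mathcal P,\ M^2\ge\kappa\}\le\sup_{P\in\mathcal P_0}E_P\varphi .$$

**Remark 3.5.** The lower bounds are proved with step functions, which can be made infinitely differentiable by changing them on a set of arbitrarily small measure. So the bounds persist if $m$ and $\sigma$ are required to be smooth but no bound is placed on their derivatives.

Some restriction on the error law is necessary for the upper bound. The law $\mathcal N(2,1)$ is the mixture of $\mathcal N(m,1-v)$ over $m\sim\mathcal N(2,v)$. For $v=1/(4\log n)$, restricting $m$ to $[1,3]$ changes the mixture by at most $2n^{-2}$ in total variation. The reduction at the beginning of Section 5.3 then shows that, for normal errors, there are undetectable alternatives with $M^2$ of order $1/\log n$.

**Remark 3.6.** The theorems determine rates, and the constants are not claimed to be sharp. Under $H_0$ the number of responses which contribute appreciably to $T_n$ is of order $n(\log n)^{-3c^2}$. For large $c$ the normal approximation should therefore be expected to need very large samples.

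## 4 Further discussion

### 4.1 Dependent observations

The test compares no neighbouring observations, so martingale arguments can replace mixing conditions. Instead of (A1) and (A2) we assume the following.

* **(M)** The process $(Y_j)$ is adapted to a filtration $(\mathcal F_j)$. Given $\mathcal F_{j-1}$, the variable $Y_j$ is gamma distributed with $\mathcal F_{j-1}$-measurable shape $k_j\in[k_-,k_+]$ and scale $s_j\ge a$.

Besides $T_n$ we consider the test which rejects if
$$S_n(\hat c)>K_0\,(ng^{k_-})^{1/2}. \tag{4.1}$$

**Theorem 4.1.** *Assume (M) and (A3).*

*(a) If $k_j\equiv c^2$ and $n^{-1}\sum_js_j^{-c^2}$ converges in probability to a positive constant, then $T_n(c)$ and $T_n(\hat c)$ converge in distribution to $\mathcal N(0,1)$.*

*(b) For $\alpha,\beta\in(0,1)$ and $b>a$ there are constants $K_0$ and $K$ such that the following holds for all large $n$ and all processes satisfying (M). If the shape is constant, the test (4.1) rejects with probability at most $\alpha$. In general, the probability that it accepts although*
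$$\min_c\frac1n\sum_{j=1}^n1\{s_j\le b\}\sin^2(\pi\{k_j-c^2\})\ge Kr_n$$
*is at most $\beta$.*

### 4.2 Example: conditionally normal volatility models

Let $Z_t=\sigma_t\eta_t$, where $\eta_t$ is standard normal and independent of the past, and $\sigma_t^2\ge\vartheta_0>0$ is predictable, stationary and ergodic. Then $Y_t=Z_t^2$ satisfies (M) with $k_t=1/2$, $s_t=2\sigma_t^2$ and any $a\le2\vartheta_0$. The ergodic theorem applies to the bounded variables $s_t^{-1/2}$, so Theorem 4.1(a) holds. This covers stationary ergodic ARCH and GARCH processes of any order with normal innovations, including those with infinite variance. Within (M), the alternatives are processes whose conditional kurtosis $1+1/k_t$ varies.

### 4.3 Scale functions which approach zero

The bound $s\ge a$ corresponds to the positivity of the variance function assumed by Dette and Wieczorek. It can be weakened to a moment condition, at a polynomial price which can again be determined exactly.

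**Theorem 4.2.** *Assume (A1) and (A2), with $s\ge a$ replaced by $E[s^{-p}(X)]\le\Lambda$, where $p>0$ and $\Lambda>b^{-p}$. Suppose that $k_+-k_-$ is not an integer and that $X$ is uniformly distributed on $[0,1]$.*

*(a) If $p>k_+$, then Theorem 3.3(a) holds with $r_n$ replaced by*
$$\tilde r_n=n^{-(p-k_+)/(2p-k_-)} .$$
*Conversely, let $q>2k_+$, $g=n^{-1/(2p-k_-)}$ and $\alpha,\beta\in(0,1)$. For suitable $K_0$ and $K$ and all large $n$, the test (4.1) has level at most $\alpha$, and its power is at least $1-\beta$ whenever $D\ge K\tilde r_n$.*

*(b) If $p<k_+$, the conclusion of Theorem 3.4(b) holds with $D$ in place of $M^2$.*

## 5 Appendix: proofs

The letter $C$ denotes positive constants which may change from line to line. They depend only on $k_\pm,a,b,q$, on $p,\Lambda$ in Theorem 4.2, and on $c$ in the parts (b) of Theorems 3.2 and 3.3.

Under (A1) we write $k_j=k(X_j)$, $s_j=s(X_j)$ and $E_j=E$. Under (M) we write $E_j=E[\,\cdot\,|\mathcal F_{j-1}]$. In both cases $A_j-E_jA_j$ and $B_j-E_jB_j$ are martingale differences, and $0<A_j\le|B_j|\le1$.

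### 5.1 Proof of Theorems 3.1 and 4.1(a)

Put $L(v)=e^{-v}(1+v)^{-q}$. Let $V^4$ be gamma distributed with shape $k$ and scale $x$, and define $A=L(V)$, $B=L(-iV)$ and $\mu(k,x)=EA$. At the end of this subsection we show that, uniformly in $k\in[k_-,k_+]$ and $x>0$,
$$|EB-e^{2\pi ik}\mu(k,x)|\le C\exp(-x^{1/3}/5), \tag{5.1}$$
$$E|B|^2\le C\min(1,x^{-k}),\qquad \mu(k,x)\ge C^{-1}\min(1,x^{-k}). \tag{5.2}$$
We also show that, for a positive continuous function $\omega$ and uniformly in $k$,
$$x^kE\{A-\operatorname{Re}(e^{-2\pi ik}B)\}^2\to\omega(k)\qquad(x\to\infty). \tag{5.3}$$
These estimates are applied conditionally, with $x=s_j/g$. Under (A3) the right-hand side of (5.1) is at most $Cn^{-3/5}$.

For Theorem 3.1 it suffices to consider an arbitrary sequence of null distributions, with $k=c^2$ possibly depending on $n$. After passing to a subsequence we may assume that $n^{-1}\sum_jE_js_j^{-k}\to\lambda>0$. In Theorem 4.1(a) this holds in probability by assumption. With $v_n=ng^k$, the estimates (5.1) and (5.3) give
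$$\sum_j|E_j\psi_j(c)|\le Cn^{2/5}=o(v_n^{1/2}),\qquad \sum_jE_j\psi_j^2(c)=\omega(k)\lambda v_n\{1+o_p(1)\}.$$
Since $|\psi_j(c)|\le2$ and $v_n\to\infty$, the Lindeberg condition holds. The martingale central limit theorem [see Hall and Heyde (1980), Corollary 3.1] shows that $S_n(c)/\{\omega(k)\lambda v_n\}^{1/2}$ is asymptotically standard normal. The martingale $\sum_j\{\psi_j^2(c)-E_j\psi_j^2(c)\}$ has variance $O(v_n)$ and is therefore $o_p(v_n)$. This proves the assertion for $T_n(c)$.

Next put $Z_n=e^{-2\pi ik}\sum_jB_j$. By (5.1) and (5.2),
$$Z_n=\sum_jE_jA_j+O_p(v_n^{1/2}),$$
and the real leading term exceeds $\lambda v_n/C$ with probability tending to one. Consequently
$$0\le S_n(c)-S_n(\hat c)=|Z_n|-\operatorname{Re}Z_n\le\frac{(\operatorname{Im}Z_n)^2}{2\operatorname{Re}Z_n}=O_p(1)$$
with probability tending to one, and $|e^{2\pi i\hat c^2}-e^{2\pi ik}|=O_p(v_n^{-1/2})$. The denominators of $T_n(c)$ and $T_n(\hat c)$ differ by at most
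$$|e^{2\pi i\hat c^2}-e^{2\pi ik}|\Big(\sum_j|B_j|^2\Big)^{1/2}=O_p(1).$$
Hence $T_n(\hat c)=T_n(c)+o_p(1)$.

**Proof of the estimate (5.1).** We may assume $x\ge32$, since the left-hand side is at most $2$. The density of $V$ is
$$h(v)=\frac{4}{\Gamma(k)x^k}\,v^{4k-1}e^{-v^4/x}.$$
Let $r=(x/32)^{1/3}\ge1$. With the principal branch of the power, $L(-iv)h(v)$ is analytic in the half-strip $\operatorname{Re}v>0$, $0<\operatorname{Im}v<r$. It is continuous up to the boundary except possibly at $0$, where it is $O(|v|^{4k-1})$, and it vanishes at infinity. Cauchy's theorem gives
$$EB=e^{2\pi ik}\int_0^rL(t)h(t)\,dt+\int_0^\infty L(r-it)\,h(t+ir)\,dt .$$
The first term differs from $e^{2\pi ik}\mu(k,x)$ by at most $e^{-r}$.

In the second term we use $|L(r-it)|\le e^{-r}$ and
$$\operatorname{Re}(t+ir)^4=(t^2-3r^2)^2-8r^4,\qquad 8r^4/x=r/4 .$$
After the substitution $t=ru$, its modulus is at most
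$$Cx^{-k}r^{4k}e^{-3r/4}\int_0^\infty(1+u^2)^{2k-1/2}e^{-r(u^2-3)^2/32}\,du\le Cr^ke^{-3r/4}.$$
Since $\frac34\cdot32^{-1/3}>\frac15$, the estimate (5.1) follows.

**Proof of the estimates (5.2) and (5.3).** We have $|L(-iv)|^2=(1+v^2)^{-q}\le 1$ and $h(v)\le Cx^{-k}v^{4k-1}$. As $q>2k_+$, this gives the first bound in (5.2). For $x\ge1$ the second bound follows by restricting the integral for $\mu(k,x)$ to $v\le1$. For $x<1$ it follows because $\mu(k,x)$ decreases in $x$.

Dominated convergence gives (5.3), with
$$\omega(k)=\frac4{\Gamma(k)}\int_0^\infty\big\{L(v)-\operatorname{Re}(e^{-2\pi ik}L(-iv))\big\}^2v^{4k-1}\,dv ,$$
and it also gives the continuity of $\omega$. The expression in braces, multiplied by $v^q$, does not tend to zero as $v\to\infty$. Hence $\omega(k)>0$. $\Box$

### 5.2 Proof of Theorems 3.2 and 4.1(b)

Put $\mu_j=\mu(k_j,s_j/g)$ and
$$S_n^*(c)=2\sum_jE_j\big[\mu_j\sin^2(\pi\{k_j-c^2\})\big],\qquad R_n=\sup_c|S_n(c)-S_n^*(c)|.$$
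Then
$$R_n\le\Big|\sum_j(A_j-E_jA_j)\Big|+\Big|\sum_j(B_j-E_jB_j)\Big|+\sum_j\big|E_j[B_j-e^{2\pi ik_j}\mu_j]\big| .$$
Orthogonality of martingale differences and (5.1) yield, for any bandwidth,
$$ER_n\le2\Big(\sum_jE|B_j|^2\Big)^{1/2}+C\sum_jE\exp\{-(s_j/g)^{1/3}/5\}. \tag{5.4}$$
For $g\le1$, the bounds (5.2) imply
$$E|B_j|^2\le Cg^{k_-}Es_j^{-k_-},\qquad \mu_j\ge C^{-1}g^{k_+}1\{s_j\le b\}. \tag{5.5}$$
Put $w_n=(ng^{k_-})^{1/2}$. Under (A3) we obtain $ER_n\le Cw_n$, and $ng^{k_+}r_n$ is a constant multiple of $w_n$.

**Proof of Theorem 3.2(a).** If $D\ge Kr_n$, then $\min_cS_n^*(c)\ge Kw_n/C$ by (5.5). The denominator of $T_n(\hat c)$ is at most $2(\sum_j|B_j|^2)^{1/2}$. By Markov's inequality, this quantity and $R_n$ are both at most $Cw_n/\beta$ with probability at least $1-\beta$. Since $S_n(\hat c)\ge\min_cS_n^*(c)-R_n$, the test rejects on this event if $K$ is large enough.

**Proof of Theorem 3.2(b).** If $k_j\ge c^2-1/\log n$, then $g^{k_j}\le Cg^{c^2}$. Otherwise $\sin^2(\pi\{k_j-c^2\})\ge C^{-1}(\log n)^{-2}$, because $c^2-k_-<1$. Hence (5.2) gives
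$$\sum_jE|B_j|^2\le Cng^{c^2}+C(\log n)^2S_n^*(c).$$
If $D_c\ge Kr_n(c)$, then $S_n^*(c)\ge K(ng^{c^2})^{1/2}/C$. By (5.4), the expectations of $R_n$ and of the denominator of $T_n(c)$ are then at most $\{C/K+o(1)\}S_n^*(c)$. Markov's inequality completes the proof as before.

**Proof of Theorem 4.1(b).** If $k_j\equiv c^2$, then $S_n^*(c)=0$ and $S_n(\hat c)\le R_n$. So the level is at most $C/K_0$. If the test accepts and the displayed inequality of the theorem holds, then $R_n\ge(K/C-K_0)w_n$ by (5.5). For large $K$ this has probability at most $\beta$. $\Box$

### 5.3 Proof of Theorem 3.3

We first reduce the problem to mixtures. The use of a rapidly oscillating random function for this purpose is standard [see e.g. Wang, Brown, Cai and Levine (2008)].

Let $\Pi_0$ and $\Pi_1$ be probability distributions of the pair $(k,s)$, where $\Pi_0$ is concentrated on one shape. Let $p_0$ and $p_1$ be the corresponding mixture densities of $Y$. Divide $[0,1]$ into $N$ equal intervals, and on each interval draw a constant value of $(k,s)$ independently from $\Pi_l$, where $l=0$ or $1$.

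With probability at least $1-n^2/N$ the design points fall into different intervals. Given such a design, the responses are independent with density $p_l$. Moreover, each of $D$, $D_c$ and $M^2$ is a continuous function of finitely many expectations of functions of $(k(X),s(X))$. By the law of large numbers it converges in probability to its value under $\Pi_l$. Letting $N\to\infty$ with $n$ fixed, we obtain for every $\rho<D(\Pi_1)$
$$\inf\{E_P\varphi:\ P\in\mathcal P,\ D\ge\rho\}\le\sup_{P\in\mathcal P_0}E_P\varphi+\mathrm{TV}(p_0^{\otimes n},p_1^{\otimes n}). \tag{5.6}$$
The same holds for $D_c$ and $M^2$. If the shape under $\Pi_0$ is $c^2$, then $\mathcal P_0$ may be replaced by $\mathcal P_0(c)$.

After rescaling the responses we may assume $b=1$. Let $\gamma_k(y)=y^{k-1}e^{-y}/\Gamma(k)$, and let $\|\cdot\|$ be the norm of $L^2(\gamma_k)$. Suppose that $p_l=f_l/\int f_l$ with $f_l\ge\gamma_k$. Then $\sqrt{p_l}$ is the projection of $\sqrt{f_l}$ onto the unit ball of $L^2(dy)$, and this projection does not increase distances. The usual Hellinger bound therefore gives
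$$\mathrm{TV}(p_0^{\otimes n},p_1^{\otimes n})\le\sqrt n\,\Big\{\int(\sqrt{f_1}-\sqrt{f_0})^2dy\Big\}^{1/2}\le\sqrt n\,\Big\|\frac{f_1-f_0}{\gamma_k}\Big\|. \tag{5.7}$$

The main step is the following approximation, which is proved at the end of this subsection. Let $\tau=\min(1/a-1,1/20)$. Let $k\in[k_-,k_+]$, let $d\in(0,k_+]$ be a non-integer, and let $J\ge2k_++1$ be an integer. Then there are finitely supported signed measures $\nu_0,\nu_1$ on $[0,\tau]$, of total variation at most $e^{C_0J}$, whose Laplace transforms $U_l(y)=\int e^{-ty}\nu_l(dt)$ satisfy
$$\|y^d-U_0(y)-U_1(y)\log y\|\le C\sin^2(\pi d)\,J^{-3(d+k/2)}+Ce^{-J}. \tag{5.8}$$
The constants $C_0$ and $C$ do not depend on $k$, $d$ or $J$.

Put $\delta=n^{-1/4}$. Take $k=k_-+\delta$ in part (a) and $k=c^2$ in part (b). Let $d$ be an endpoint of the interval $[k_+-k-1/\log n,\ k_+-k]$ whose distance from the integers is at least $1/(2\log n)$. Then $|\sin\pi d|\ge1/\log n$. For a fixed $\epsilon>0$ define
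$$J=\Big\lfloor\frac{\log n}{8C_0}\Big\rfloor,\qquad \eta=\frac{\epsilon\,(\log n)^{3(d+k/2)}}{\sqrt n\,\sin^2(\pi d)} .$$
Let $U_l^+$ and $U_l^-$ be the Laplace transforms of the positive and negative parts of $\nu_l$. They are bounded by $n^{1/8}$. Set
$$f_0=\gamma_k\Big\{1+\eta U_0^++\frac\eta\delta\,(U_1^++U_1^-)\Big\},$$
$$f_1=\gamma_k\Big\{1+\eta y^d+\eta U_0^-+\frac\eta\delta\,(y^{-\delta}U_1^++y^{\delta}U_1^-)\Big\}.$$

The function $y^ue^{-ty}\gamma_k(y)$ is the gamma density with shape $k+u$ and scale $1/(1+t)$, multiplied by
$$\frac{\Gamma(k+u)}{\Gamma(k)}\,(1+t)^{-k-u}. \tag{5.9}$$
Thus, for large $n$, both $f_0$ and $f_1$ are positive mixtures of gamma densities with parameters in $[k_-,k_+]\times[a,1]$, and only the shape $k$ occurs in $f_0$. Their integrals tend to $1$ because $\eta n^{1/8}/\delta\to0$. Let $\Pi_0$ and $\Pi_1$ be the normalized mixing measures.

Under $\Pi_1$ each of the shapes $k$ and $k+d$ has probability at least $\eta/C$. Since $\sin^2u+\sin^2(u+\pi d)\ge\frac12\sin^2(\pi d)$ for all $u$, we have
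$$D_c(\Pi_1)\ge D(\Pi_1)\ge C^{-1}\epsilon\,n^{-1/2}(\log n)^{3(d+k/2)}.$$
As $d+k/2=k_+-k/2+O(1/\log n)$, this is at least $\epsilon r_n/C$ in part (a) and at least $\epsilon r_n(c)/C$ in part (b).

On the other hand,
$$\frac{f_1-f_0}{\eta\gamma_k}=y^d-U_0+\frac{y^{-\delta}-1}{\delta}\,U_1^++\frac{y^\delta-1}{\delta}\,U_1^- .$$
This differs from $y^d-U_0-U_1\log y$ by at most $\delta n^{1/8}(\log y)^2e^{\delta|\log y|}$, a function of norm $O(n^{-1/8})$. Both $n^{-1/8}$ and $e^{-J}$ are of smaller order than any power of $1/\log n$. Hence, by (5.8), the right-hand side of (5.7) is at most $C\epsilon$ for large $n$. The theorem follows from (5.6) by taking $\epsilon$ small.

**Proof of the estimate (5.8).** We first approximate $x^d$ on $[0,1]$, then stretch the approximation to an interval of length of order $J$, and finally replace powers by exponentials.

*Step 1.* This step is the classical Müntz distance formula, with every exponent taken twice [cf. Borwein and Erdélyi (1995)]. Define
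$$W(z)=\prod_{j=0}^J\frac{z-j}{z+j+k},\qquad F(z)=\frac{W^2(d)}{(z-d)W^2(z)}.$$
The rational function $F$ vanishes at infinity, so it has a partial fraction expansion
$$F(z)=\frac1{z-d}-\sum_{j=0}^J\Big\{\frac{\alpha_j}{z-j}+\frac{\beta_j}{(z-j)^2}\Big\}$$
with real coefficients. Put
$$Q(x)=x^d-\sum_{j=0}^J(\alpha_j+\beta_j\log x)x^j .$$
Termwise integration shows that $\int_0^1Q(x)x^{-z-1}dx=-F(z)$ for $\operatorname{Re}z<0$. On the line $\operatorname{Re}z=-k/2$ we have $|W|=1$. Plancherel's formula therefore gives
$$\int_0^1Q^2(x)x^{k-1}dx=\frac{W^4(d)}{2\pi}\int_{\mathbb R}\frac{dv}{(d+k/2)^2+v^2}=\frac{W^4(d)}{2d+k}.$$
By the reflection formula and Stirling's formula,
$$|W(d)|=\frac{\Gamma(J+1-d)\,\Gamma(d+k)}{|\Gamma(-d)|\,\Gamma(J+1+d+k)}\le C|\sin\pi d|\,J^{-(2d+k)}.$$
Hence
$$\int_0^1Q^2(x)x^{k-1}dx\le C\sin^4(\pi d)\,J^{-4(2d+k)}. \tag{5.10}$$

To bound the coefficients, fix $j$ and choose one of the circles $|z-j|=1/4$ and $|z-j|=1/2$ whose distance from $d$ is at least $1/8$. On this circle
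$$\prod_{l=0}^J|z-l|\ge2^{-J-2}j!\,(J-j)!\ge4^{-J-1}J!,\qquad\prod_{l=0}^J|z+l+k|\le(2J+k+1)^{J+1}.$$
Since $|W(d)|\le1$, Cauchy's estimate for $F(z)-1/(z-d)$ yields $|\alpha_j|+|\beta_j|\le e^{CJ}$. In particular there is a constant $C_1$ with $|Q(x)|\le e^{C_1J}x^{J+1}\le e^{C_1J+2Jx}$ for $x\ge1$.

*Step 2.* Let $H=(4C_1+16)J$ and $\tilde Q(y)=H^dQ(y/H)$. By (5.10),
$$\int_0^H\tilde Q^2\gamma_k\,dy\le CH^{2d+k}\sin^4(\pi d)\,J^{-4(2d+k)}\le C\sin^4(\pi d)\,J^{-3(2d+k)}.$$
For $y\ge H$ we have $\tilde Q^2(y)\le H^{2d}e^{2C_1J+y/4}$, and therefore
$$\int_H^\infty\tilde Q^2\gamma_k\,dy\le CH^{2d}e^{2C_1J-H/2}\le Ce^{-2J}.$$
So $\|\tilde Q\|$ is bounded by the right-hand side of (5.8). Because $j!\le H^j$ for $j\le J$, we can write
$$\tilde Q(y)=y^d-\sum_{j=0}^J(\tilde\alpha_j+\tilde\beta_j\log y)\frac{(-y)^j}{j!},\qquad|\tilde\alpha_j|+|\tilde\beta_j|\le e^{CJ}. \tag{5.11}$$

*Step 3.* Let $\ell_0,\dots,\ell_N$ be the Lagrange polynomials for the nodes $t_l=l\tau/N$, $0\le l\le N$. For complex $t$ with $|t|=\tau$, Hermite's remainder formula reads
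$$e^{-ty}-\sum_{l=0}^N\ell_l(t)e^{-t_ly}=\frac1{2\pi i}\oint_{|\zeta|=1/4}\ \prod_{l=0}^N\frac{t-t_l}{\zeta-t_l}\ \frac{e^{-\zeta y}}{\zeta-t}\,d\zeta .$$
Since $\tau\le1/20$, every factor of the product has modulus at most $1/2$, and the remainder is bounded by $2^{-N}e^{y/4}$. On the same circle
$$\sum_{l=0}^N|\ell_l(t)|\le\sum_{l=0}^N\frac{(2N)^N}{l!\,(N-l)!}\le(4e)^N .$$
Let $c_{jl}$ be the coefficient of $t^j$ in $\ell_l$. Cauchy's estimate gives
$$\Big|\frac{(-y)^j}{j!}-\sum_{l=0}^Nc_{jl}e^{-t_ly}\Big|\le\tau^{-j}2^{-N}e^{y/4},\qquad\sum_{l=0}^N|c_{jl}|\le\tau^{-j}(4e)^N .$$

We substitute these exponential sums in (5.11), with $N$ a sufficiently large fixed multiple of $J$. This defines $\nu_0$ and $\nu_1$, and their total variations are at most $e^{C_0J}$. The substitution changes $\tilde Q$ by at most $e^{-J}(1+|\log y|)e^{y/4}$, which has norm at most $Ce^{-J}$. This proves (5.8). $\Box$

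### 5.4 Proof of Theorem 3.4

We have $m^2-c^2\sigma^2=\sigma^2(k-c^2)$ and $k_-a^2\le\sigma^2\le k_+b^2$. Hence $M^2$ lies between two positive constant multiples of $\operatorname{Var}k(X)$.

(a) Let $X'$ be an independent copy of $X$ and put $\xi=k(X)-k(X')$. Then $E\xi^2=2\operatorname{Var}k(X)$, while
$$E\sin^2(\pi\xi)=\tfrac12\big(1-|Ee^{2\pi ik(X)}|^2\big)\in[D,2D].$$
Since $|\xi|\le k_+-k_-<1$, we have $C^{-1}\xi^2\le\sin^2(\pi\xi)\le\pi^2\xi^2$, and the assertion follows.

(b) Assume again $b=1$, and let $k=k_-$ and $t_0=1/a-1$. Then
$$\gamma_k(y)=e^{-t_0y}\gamma_k(y)+\int_0^{t_0}ye^{-ty}\gamma_k(y)\,dt .$$
By (5.9), the right-hand side is a mixture with scales in $[a,1]$ which gives probability $a^k$ to the shape $k$ and probability $1-a^k$ to the shape $k+1\le k_+$. Let $\Pi_1$ be its mixing distribution and $\Pi_0$ the point mass at $(k,1)$. Then $p_0=p_1$ and $M^2(\Pi_1)\ge a^k(1-a^k)/C$. The assertion follows from (5.6). $\Box$

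### 5.5 Proof of Theorem 4.2

For the upper bound in (a) note that $\exp(-x^{1/3}/5)\le Cx^{-p}$ and $Es_j^{-k_-}\le\Lambda^{k_-/p}$. For the stated bandwidth we have $ng^p=w_n=ng^{k_+}\tilde r_n$. Thus (5.4) and (5.5) give $ER_n\le Cw_n$, and $\min_cS_n^*(c)\ge Kw_n/C$ whenever $D\ge K\tilde r_n$. Level and power now follow from Markov's inequality as in the proof of Theorem 4.1(b).

For the lower bounds we rescale so that $b=1$ and $\Lambda>1$. By the law of large numbers, (5.6) remains valid if $\int s^{-p}d\Pi_l<\Lambda$ for $l=0,1$. Let $k=k_-$ and $d=k_+-k_-$. The binomial series gives
$$\Big(\frac y{1+y}\Big)^d=\sum_{j\ge0}\frac{e_j}{(1+y)^j},\qquad e_j=(-1)^j\binom dj,\qquad|e_j|\le C(1+j)^{-d-1}.$$
With $e_j^\pm$ the positive and negative parts of $e_j$, and with $0<\eta\le1$, define
$$f_0=\gamma_k\Big\{1+\eta\sum_{j\le J}\frac{e_j^+}{(1+y)^j}\Big\},\qquad f_1=\gamma_k\Big\{1+\eta\Big(\frac y{1+y}\Big)^d+\eta\sum_{j\le J}\frac{e_j^-}{(1+y)^j}\Big\}.$$

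We have $(1+y)^{-u}=Ee^{-G_uy}$, where $G_u$ is gamma distributed with shape $u$ and scale $1$, and $G_0=0$. So both functions are positive gamma mixtures with scales at most $1$ and integrals in $[1,1+C\eta]$. Only the shape $k_-$ occurs in $f_0$. Under $\Pi_1$ each of the shapes $k_-$ and $k_+$ has probability at least $\eta/C$. As $d$ is not an integer, $D(\Pi_1)\ge\eta/C$.

By (5.9), the mixing measure of $(1+y)^{-j}\gamma_k$ integrates $s^{-p}$ to $E(1+G_j)^{p-k}\le C(1+j)^{\max(p-k,0)}$. The corresponding integral for the component of shape $k_+$ is finite. Therefore
$$\int s^{-p}d\Pi_l\le1+C\eta\sum_{j\le J}(1+j)^{\max(p-k,0)-d-1}. \tag{5.12}$$
For large $j$ we also have $\|(1+y)^{-j}\|^2\le\Gamma(2j-k)/\Gamma(2j)\le Cj^{-k}$, so that
$$\Big\|\frac{f_1-f_0}{\gamma_k}\Big\|\le\eta\sum_{j>J}|e_j|\,\|(1+y)^{-j}\|\le C\eta J^{-d-k/2}. \tag{5.13}$$

If $p>k_+$, take $J=\lceil n^{1/(2p-k)}\rceil$ and $\eta=\epsilon J^{k_+-p}\ge\epsilon\tilde r_n/C$. The right-hand side of (5.12) is then at most $1+C\epsilon$, and that of (5.13) is at most $C\epsilon n^{-1/2}$. For small $\epsilon$, part (a) follows from (5.6) and (5.7).

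If $p<k_+$, the series in (5.12) converges. We may then take $J=\infty$ and a small constant $\eta$. This gives $f_0=f_1$, and (5.6) proves part (b). $\Box$
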